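# Locality of Optimal Random Bipartite Matching with Excess Supply in $D$-dimensional Spaces: Distance Formulas, Boundary Corrections and Fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a random bipartite matching problem (RBMP), $m$ demand vertices are assigned to $n\ge m$ supply vertices so as to minimize the total distance. One extra demand vertex can set off a chain of reassignments, and nothing in the problem limits how far that chain travels. This paper proves that the chain is short whenever $m/n$ is bounded away from one. The result holds in every dimension $D\ge2$ and for every L$^p$ metric with $1<p<\infty$. The probability that the chain travels farther than $r$ typical vertex spacings is at most $Ce^{-c\sqrt r}$. Three consequences follow:

1. The optimal partner of a vertex can be found from a small window around it.
2. In a convex region of unit volume, the expected matching distance is a bulk term of order $n^{-1/D}$ plus a strictly positive surface term of order $n^{-2/D}$, up to a smaller error.
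3. With Poisson numbers of vertices, the optimal cost satisfies a central limit theorem at rate $n^{-1/2}$.

The proof cuts a long chain by a local modification that preserves the dual prices exactly.

## 1. Introduction

### 1.1 Background

A ride-hailing platform that pools its requests solves a bipartite matching problem in every batch, usually with more vehicles than customers. Planning such a service requires the expected matching distance as a function of both numbers and of the region.

Shen, Zhai and Ouyang (2024) proposed approximate formulas for this purpose. They start from independent edge costs and improve a greedy matching by swaps between two demand vertices. Longer swaps are dropped because their benefit appears to diminish. Two heuristic factors then account for spatial correlation and for the boundary.

This approach, like the nearest-neighbor formulas that preceded it, treats the optimal matching as a local object. It is not clear that it is one. For $m=n$ in the plane, fluctuations on every length scale contribute to the cost (Ajtai et al., 1984). For small $m/n$, competing demand vertices form small clusters and locality is plausible. For a ratio such as $0.99$, they compete across the whole region, and no argument based on small clusters applies.

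### 1.2 Random Bipartite Matching Problem

Fix $D\ge2$ and an L$^p$ norm $\|\cdot\|$ with $1<p<\infty$. Let $K\subset\mathbb R^D$ be a convex body of unit volume. Place $m$ demand vertices and $n$ supply vertices independently and uniformly in $K$. Let $C^*_K(m,n)$ be the optimal total distance divided by $m$. The problem RBMP-B of Shen et al. (2024) is the case in which $K$ is a ball. Throughout, $m/n\le\bar\alpha$, where $\bar\alpha<1$ is arbitrary but fixed.

### 1.3 Contribution

The main results, Theorems 1 and 2, show that the optimal matching is local for every $\bar\alpha<1$. They lead to the formula
$$
\mathbb E[C^*_K(m,n)]=n^{-1/D}f\!\left(\tfrac mn\right)+n^{-2/D}\int_{\partial K}b\!\left(\tfrac mn,\nu\right)dS+o(n^{-2/D})
$$
of Theorem 3, where $\nu$ is the outer unit normal. The functions $f$ and $b$ are positive and do not depend on $K$. Theorem 4 gives the central limit theorem.

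Section 2 reviews earlier work. Section 3 proves locality. Sections 4 and 5 treat the mean and the fluctuations. Section 6 discusses applications, and Section 7 concludes.

## 2. Literature Review

For independent edge costs, the local structure of the optimum is understood through limits on trees (Aldous, 2001; Wästlund, 2012). A central limit theorem is also available (Mordant, 2026). These arguments rely on the independence of the costs.

Most geometric results concern the balanced problem. Its order of magnitude was found by Ajtai et al. (1984) and Talagrand (1992). Leading constants were obtained by Barthe and Bordenave (2013), Ambrosio et al. (2019), Goldman and Trevisan (2021) and Armegioiu et al. (2026). Huesmann and Wachtel (2026) showed that several boundary conditions give the same leading constant for $D\ge3$. D'Achille et al. (2026) proved concentration bounds, and Feng (2026) studied fluctuations of the quadratic cost for $D\ge5$.

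With excess supply, Kanoria (2021) determined the order of the expected cost, and Zhai et al. (2024) gave formulas for $D=1$. Holroyd et al. (2022) studied the existence of minimal matchings of infinite Poisson processes. Hoffman et al. (2009) proved exponential tail bounds for unbalanced *stable* allocation, which is not defined by minimizing a total cost.

Locality, usually called stabilization, is the standard route to limit theorems in geometric probability (Kesten and Lee, 1996; Penrose and Yukich, 2001). I know of no earlier proof of it for the unbalanced RBMP with $D\ge2$.

Two ingredients of the proof are classical. One is the description of dual prices as marginal costs (Leonard, 1983). The other is the comparison of events by a local modification, familiar from percolation (Burton and Keane, 1989). The new step is a modification that keeps a globally optimal matching optimal and has a bounded cost in probability.

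## 3. Locality of the Optimal Matching

### 3.1 Problem Definition

Lengths are now rescaled so that supply has unit density. Let $B(x,r)$ denote the closed ball of the norm. The symbol $|\cdot|$ denotes cardinality, volume or Euclidean length, according to its argument.

A convex body $\Omega$ is *$\gamma$-regular* if it contains a ball of radius $\gamma\operatorname{diam}\Omega$. By convexity, for $x\in\Omega$ and $r\le\operatorname{diam}\Omega$, the set $\Omega\cap B(x,r)$ then contains a ball of radius $\gamma r$. In particular, this set is $(\gamma/2)$-regular.

A configuration $\omega=(U,V)$ consists of demand vertices $U$ and supply vertices $V$ in a $\gamma$-regular body $\Omega$. Unless stated otherwise, they are independent Poisson processes with intensities $\alpha\le\bar\alpha$ and $1$. Constants $c,C>0$ depend only on $D,p,\gamma,\bar\alpha$, and may change from line to line.

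Let $T(\omega)$ be the least total length of a matching of size $\min(|U|,|V|)$. Adding one vertex changes $T$ by at most $\operatorname{diam}\Omega$. Call $\omega$ *feasible* if $|V|>|U|$. For feasible $\omega$, the *price* at a location $o$ is
$$
\pi(o)=\pi_\omega(o)=T(U+o,V)-T(U,V).
$$
Set $\pi=0$ for other configurations. The *price ball* of $x$ is $B(x,\pi(x))$.

Fix an optimal matching, and call its unused supply vertices *free*. A *chain* from $o$ is a sequence
$$
o=u_0,\ v_1,\ u_1,\ v_2,\ \dots,\ u_{\ell-1},\ v_\ell ,
$$
where $(u_j,v_j)$, $1\le j<\ell$, are distinct matched pairs and $v_\ell$ is free. *Switching* the chain assigns $u_j$ to $v_{j+1}$ for every $j$. The cost of the chain is the resulting increase in total length.

By the shortest augmenting path theorem, the least cost of a chain is $\pi(o)$. Switching a cheapest chain gives an optimal matching of $(U+o,V)$. The *reach* of a chain is the largest distance from $o$ to one of its vertices. Write $R(o)$ for the reach of the cheapest chain.

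**Ties.** Two matchings whose symmetric difference contains a Poisson point $y$ almost surely have different costs. Indeed, as a function of $y$, their difference is a constant plus either $\pm\|y-x\|$ or $\|y-x\|-\|y-x'\|$ with $x\ne x'$. The norm is $C^1$ away from zero and strictly convex. So these functions have nonzero gradient off a line, and their level sets are null. A few fixed vertices will sometimes be added, always so that they produce no tie among themselves. Optimal matchings and cheapest chains are therefore almost surely unique.

**Poisson tools.** The following facts are in Last and Penrose (2017). Write $D_xF=F(\omega+x)-F(\omega)$, and let $\lambda$ be the intensity measure on vertices of both types.

- The Mecke formula is $\mathbb E\sum_{x\in\omega}F(x,\omega-x)=\int\mathbb EF(x,\omega)\,\lambda(dx)$. It extends to tuples of distinct points.
- The derivative of $\mathbb EF$ with respect to $\alpha$ is $\int_\Omega\mathbb E D_uF\,du$, where $u$ is a demand vertex.
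- $\operatorname{Var}F\ge\int(\mathbb ED_xF)^2\lambda(dx)$.

### 3.2 Prices

**Lemma 1.** *Let $\omega$ be feasible.*

*(a) The function $\pi$ is nonnegative, 1-Lipschitz and zero at free vertices. Every matched pair $(u,v)$, and every link $(u,v)=(u_j,v_{j+1})$ of a cheapest chain, satisfies*
$$
\pi(u)=\pi(v)+\|u-v\|. \tag{1}
$$

*(b) Conversely, a matching of all demand vertices is optimal if some nonnegative 1-Lipschitz function $\varphi$ vanishes at its free vertices and satisfies (1) on its pairs.*

*(c) If the cheapest chains from $o$ and $o'$ share no supply vertex, switching both gives an optimal matching of $(U+o+o',V)$.*

**Proof.** (a) Adding demand cannot lower the cost, so $\pi\ge0$. As a minimum of chain costs, $\pi$ is 1-Lipschitz and vanishes at free vertices.

Let $(u,v)$ be matched. Start at the location of $v$, take $v$, and continue with a cheapest chain from the location of $u$. This walk costs $\pi(u)-\|u-v\|$. Any loop in it can be removed without raising the cost, since the matching is optimal. Hence $\pi(v)\le\pi(u)-\|u-v\|$, and the Lipschitz bound gives equality.

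Along a cheapest chain, sum the inequalities $\|u_j-v_{j+1}\|\ge\pi(u_j)-\pi(v_{j+1})$ and subtract (1) for its matched pairs. Both sides become $\pi(o)$, so each inequality is an equality.

(b) Every matching of $U$ costs at least $\sum_U\varphi-\sum_V\varphi$. The given one attains this bound.

(c) Apply (b) with $\varphi=\pi$. ∎

Supply vertices are handled in the same way. The triangle inequality gives
$$
T(U+z,V+z)=T(U,V)\qquad\text{if }|U|\le|V|. \tag{2}
$$
Thus removing a supply vertex is equivalent to adding a demand vertex at its location.

The next lemma turns the excess of supply into a bound on prices. For $\varepsilon>0$, call a dyadic cube $Q$ of side $s$ *atypical* if
$$
|V\cap Q|<|Q\cap\Omega|-\varepsilon s^D\quad\text{or}\quad |U\cap Q|>\bar\alpha|Q\cap\Omega|+\varepsilon s^D .
$$
For fixed $\varepsilon$, this has probability at most $Ce^{-cs^D}$, even if up to two fixed vertices are added.

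**Lemma 2.** *There is $\varepsilon=\varepsilon(D,p,\gamma,\bar\alpha)>0$ with the following property. If $x\in\Omega$ and $\pi(x)>0$, then for some $r\ge\pi(x)$ an atypical cube of side $s\in(\varepsilon r/2,\varepsilon r]$ meets $B(x,8r)$. Consequently,*
$$
\Pr\{\pi(x)>t\}\le Ce^{-ct^D}. \tag{3}
$$

**Proof.** Let $x^*$ maximize $\pi(z)-\|z-x\|/4$ over $\Omega$, and put $r=\pi(x^*)$. Then
$$
\pi(x)+\|x^*-x\|/4\le r\le\operatorname{diam}\Omega .
$$
On $\Omega$ define
$$
F(z)=\big(\pi(z)-\tfrac12\|z-x^*\|\big)_+ .
$$
Maximality gives $\pi(z)\le r+\|z-x^*\|/4$. So $F\le r$, and $F$ vanishes outside $B(x^*,4r)$. Also $F$ is $\frac32$-Lipschitz and is at least $r/4$ on $\Omega\cap B(x^*,r/2)$. Hence $\int_\Omega F\ge c_0r^{D+1}$.

The function $F$ vanishes at free vertices. By (1), $F(u)\ge F(v)$ on matched pairs. Therefore $\sum_VF\le\sum_UF$.

Take a dyadic $s\in(\varepsilon r/2,\varepsilon r]$. If no cube of side $s$ meeting $B(x^*,4r)$ were atypical, summing cube by cube would give
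$$
\sum_VF\ge\int_\Omega F-C_0\varepsilon r^{D+1},\qquad \sum_UF\le\bar\alpha\int_\Omega F+C_0\varepsilon r^{D+1}.
$$
Here $c_0$ and $C_0$ do not depend on $\varepsilon$. This is a contradiction once $2C_0\varepsilon<(1-\bar\alpha)c_0$.

Finally, $B(x^*,4r)\subset B(x,8r)$. A union bound over $s>\varepsilon t/2$, with boundedly many cubes for each $s$, gives (3). ∎

### 3.3 Good Points

Let $s_0$ be a large power of two, and put $H=2s_0/\varepsilon$ and $\rho=4H/\gamma\ge8H$. Given $N$ and $\eta\in(0,1)$, call $q\in\Omega$ *good* if the following conditions hold.

**(G1)** Every $x\in\Omega$ whose price ball meets $B(q,2\rho)$ has $\pi(x)\le H$.

**(G2)** The ball $B(q,2\rho)$ contains at most $N$ Poisson vertices. Among them, every supply vertex $v$ and all demand vertices $u\ne u'$ satisfy
$$
\|v-u\|\ge\eta,\qquad \big|\nabla_v\big(\|v-u\|-\|v-u'\|\big)\big|\ge\eta .
$$

**Lemma 3.** *The constants $s_0,N,\eta$ can be chosen so that the following holds for all $a,w\ge1$. The probability that $\Omega\cap B(o,a)$ contains a curve of diameter at least $w$ with no good point is at most $Ca^De^{-cw}$.*

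**Proof.** Give each dyadic cube of side $s\ge s_0$ a concentric ball of radius $As$, called its *halo*. The constant $A$ is large and independent of $s_0$.

A cube of side $s>s_0$ is *defective* if it is atypical. A cube of side $s_0$ is defective if the conditions in (G2) fail in its halo. By Lemma 2, and because $\rho/H$ is constant, $A$ can be chosen so that the halos of defective cubes cover all points that are not good.

Almost surely no three Poisson points are collinear. So for any $s_0$, we can take $N$ large and $\eta$ small enough that every cube is defective with probability at most $C_1e^{-c_1s^D}$. The constants $c_1,C_1$ do not depend on $s_0$. Cubes with disjoint halos are defective independently, and only finitely many cubes are defective.

Suppose the curve exists. By the Vitali covering lemma, it is covered by the threefold dilates of some disjoint defective halos. Since it is connected, some of these halos form a sequence in which consecutive dilates intersect and the first dilate meets $B(o,a)$. The sequence can be chosen so that its cube sides $s_1,\dots,s_k$ satisfy $6A\sum_js_j\ge w$.

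For given sides there are at most $a^D\prod_jC_2s_j^D$ such sequences. The probability is therefore at most
$$
a^De^{-c_1w/(12A)}\sum_{k\ge1}\Big(\sum_{s\ge s_0\ \text{dyadic}}C_1C_2s^De^{-c_1s^D/2}\Big)^k .
$$
Choose $s_0$ so that the inner sum is at most $1/2$. Then choose $N$ and $\eta$. ∎

These constants are fixed from now on.

### 3.4 Cutting a Chain

A natural way to stop a chain at $u_j$ is to offer $u_j$ a new free vertex. That vertex must be close enough to be chosen. It must also be far enough away not to disturb the existing matching, and the gap between these two distances can be arbitrarily small.

We therefore place it at distance exactly $\pi(u_j)$. By itself this is an event of probability zero. To compensate, we delete the next pair of the chain. The position of the deleted supply vertex provides the missing degree of freedom.

For the rest of this section, $\omega$ may include up to two fixed supply vertices at different distances from $o$. Write
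$$
P(a)=\Pr\{\omega\text{ is feasible and }R(o)>a\}.
$$
The *polygon* of a chain joins its consecutive vertices by segments. It lies in $\Omega$. For a cheapest chain, (1) shows that each segment lies in the price ball of its demand endpoint.

**Lemma 4.** *Let $\mathcal A=\{x:a<\|x-o\|<a+w\}$ contain no fixed vertex. Let $E$ be the event that:*

- *$\omega$ is feasible and $R(o)>a+w$; and*
- *before first leaving $B(o,a+w)$, the polygon of the cheapest chain passes through a good point $q$ with $B(q,2\rho)\subset\mathcal A$.*

*Then*
$$
\Pr(E)\le C_*\,[P(a)-P(a+w)],
$$
*where $C_*$ does not depend on $a$ or $w$.*

**Proof.** *Step 1: there are many places to cut.* Suppose $E$ occurs, and write $B_j=B(u_j,\pi(u_j))$. Let $u_k$ be the demand endpoint of the segment through $q$. By (G1), $u_k\in B(q,H)$. Hence $k\ge1$, and the polygon up to $u_k$ lies in $B(o,a+w)$. By (1) and (G2), $\pi(u_k)\ge\eta$.

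Let $W=\Omega\cap B(q,\rho)$, $G_i=B_0\cup\dots\cup B_i$ and $\mu=|B(0,\gamma\eta)|$. Then $|G_k\cap W|\ge\mu$. Let $i\le k$ be the first index with $|G_i\cap W|\ge\mu$. By (G1) and the choice of $\rho$,
$$
\mu\le|G_i\cap W|\le\mu+|B(0,H)|\le|W|/2 .
$$

In a convex body $W$, a subset $G$ of at most half the volume has relative perimeter at least $c|G|/\operatorname{diam}W$ (Lovász and Simonovits, 1993). So $\partial G_i\cap W$ has surface measure at least $c$.

Call $(j,z)$ a *cut* if $1\le j\le k$, $z\in\partial B_j\cap W$, and $z$ is in the interior of none of $B_0,\dots,B_j$. The ball $B_0$ misses $W$ by (G1). Every point of $\partial G_i\cap W$ therefore belongs to a cut. With $S$ denoting surface measure,
$$
\sum_jS\{z:(j,z)\text{ is a cut}\}\ge c. \tag{4}
$$

*Step 2: a cut produces a short cheapest chain.* Fix a cut $(j,z)$. The vertex $v_{j+1}$ lies in $B(q,\rho+2H)\subset\mathcal A$. Since $R(o)>a+w$, it is not the end of the chain.

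Let $\Xi$ consist of the pair $(u_{j+1},v_{j+1})$ and all matched pairs $(u,v)$ with $\|u-z\|<\pi(u)$. By (G1),
$$
\Xi\subset B(u_j,3H)\cap B(q,2\rho).
$$
So $\Xi$ has at most $N$ vertices, all of them Poisson points. By the definition of a cut, it contains none of the pairs $(u_1,v_1),\dots,(u_j,v_j)$.

Let $\omega'=\omega-\Xi+z$, where $z$ is a new supply vertex. This configuration is feasible. Put
$$
\varphi(x)=\min\{\pi(x),\|x-z\|\}.
$$
This function is nonnegative and 1-Lipschitz, and it vanishes at $z$ and at the old free vertices. It equals $\pi$ at $o$ and at every remaining demand vertex $u$. It also equals $\pi$ at the partner $v$ of such a vertex, because
$$
\|v-z\|\ge\pi(u)-\|u-v\|=\pi(v).
$$
Finally, $\varphi(u_j)=\|u_j-z\|$.

Lemma 1(b) now applies twice. First, the remaining pairs form an optimal matching of $\omega'$. Second, switching
$$
o,\ v_1,\ u_1,\ \dots,\ v_j,\ u_j,\ z
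$$
gives an optimal matching of $\omega'+o$. This is thus a cheapest chain in $\omega'$, and its reach lies in $(a,a+w]$.

*Step 3: comparison of probabilities.* For a configuration $\zeta$ and a demand vertex $u\in\zeta$, define $\Gamma(\zeta,u,z)\in\{0,1\}$ as follows. It equals one when $z\in\Omega$, the configuration $\zeta+z$ is feasible, and some optimal matching of it has a cheapest chain from $o$ that ends with $u,z$ and has reach in $(a,a+w]$. The Mecke formula and almost sure uniqueness give
$$
\mathbb E\sum_{u\in U}\int\Gamma(\omega,u,z)\,dz\le P(a)-P(a+w). \tag{5}
$$

For a cut, write $u=u_j$, $v=v_{j+1}$ and $u'=u_{j+1}$. Deleting the pair $(u',v)$ leaves the other pairs optimal and creates no new chain. It also keeps the part of the cheapest chain that follows $u'$, which costs $\pi(u')$ by (1). So the price at the location $u'$ is unchanged. By (1), the radius of $B_j$ is therefore
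$$
t=\|u-v\|-\|u'-v\|+\pi_{\omega-u'-v}(u'). \tag{6}
$$
The last term does not involve the position of $v$.

Let $Y(u,u')$ be the set of $v\in B(u,3H)$ that are at distance at least $\eta$ from $u$ and $u'$ and satisfy the gradient bound in (G2). By (4) and Step 2,
$$
c\,\mathbf 1_E\le\sum_{u,u',v,\Xi'}\ \int_{\partial B(u,t)}\Gamma(\omega-u'-v-\Xi',u,z)\,S(dz).
$$
The sum runs over distinct Poisson vertices $u,u',v$ with $u'\in B(u,3H)$ and $v\in Y(u,u')$, and over sets $\Xi'$ of at most $N$ other Poisson vertices in $B(u,3H)$. The radius $t$ is given by (6).

Take expectations and apply the Mecke formula to $u'$, $v$ and $\Xi'$. Since $\alpha\le1$,
$$
c\Pr(E)\le\mathbb E\sum_{u\in U}\sum_{l=0}^N\frac1{l!}\int\lambda^l(d\Xi')\int du'\int_{Y(u,u')}dv\int_{\partial B(u,t)}\Gamma(\omega,u,z)\,S(dz). \tag{7}
$$
Here $u'$ and $\Xi'$ range over $B(u,3H)$, and now $t=\|u-v\|-\|u'-v\|+\pi_{\omega+\Xi'}(u')$.

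Fix everything except $v$. The gradient of $v\mapsto t$ has length at least $\eta$ on $Y(u,u')$. It is uniformly continuous at distance at least $\eta/2$ from $u$ and $u'$. Hence $Y(u,u')$ is covered by boundedly many small cubes, on each of which some partial derivative of $t$ has a fixed sign and modulus at least $\eta/(2\sqrt D)$. The image of $dv$ under $v\mapsto t$ thus has a bounded density.

By the coarea formula, the two innermost integrals in (7) are at most
$$
C\int_0^\infty dt\int_{\partial B(u,t)}\Gamma(\omega,u,z)\,S(dz)\le C\int\Gamma(\omega,u,z)\,dz .
$$
The variables $u'$ and $\Xi'$ range over sets of bounded measure. Combining (7) with (5) proves the lemma. ∎

### 3.5 Main Results

**Theorem 1 (reassignment chains are short).** *Let $D\ge2$, $1<p<\infty$ and $\alpha\le\bar\alpha<1$. For every $\gamma$-regular $\Omega$, every $o\in\Omega$ and every $r>0$,*
$$
\Pr\{\omega\text{ is feasible and }R(o)>r\}\le Ce^{-c\sqrt r}.
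$$
*The bound also holds with up to two fixed supply vertices at different distances from $o$.*

**Proof.** Let $w\ge12\rho$, and let $\mathcal A$ be as in Lemma 4. Suppose $R(o)>a+w$ but $E$ fails. Then a piece of the polygon crosses $\{a+3\rho\le\|x-o\|\le a+w-3\rho\}$ without meeting a good point. Lemmas 3 and 4 give
$$
P(a+w)\le\theta P(a)+C(a+w)^De^{-cw},\qquad \theta=\frac{C_*}{1+C_*}<1 .
$$
For large $r$, take $w=\sqrt r$ and iterate over $\lfloor\sqrt r\rfloor$ consecutive annuli. At most two of them contain a fixed vertex, and for those use $P(a+w)\le P(a)$. This yields
$$
P(r)\le\theta^{\sqrt r-3}+Cr^{D+1}e^{-c\sqrt r}.\qquad∎
$$

For $s>0$, let $\omega_s$ be the part of the Poisson configuration in the window $\Omega\cap B(o,s)$. Let $\pi_s(o)$ be the price in $\omega_s$, and let $v_s(o)$ be the optimal partner of $o$ in $\omega_s+o$.

**Theorem 2 (locality).** *Under the assumptions of Theorem 1, with no fixed vertices, the following holds with probability at least $1-Ce^{-c\sqrt r}$. The price $\pi_s(o)$ and the partner $v_s(o)$ are the same for all $s\ge r$. In particular, they equal their values in the full problem.*

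**Proof.** We may assume $r\le\operatorname{diam}\Omega$. As a function of the window's volume, supply minus demand is a random walk with drift at least $1-\bar\alpha$. So all windows with $s\ge r$ are feasible, except with probability $Ce^{-cr^D}$.

As the window grows, vertices enter one at a time. Suppose a demand vertex $z$ enters. By Lemma 1(c), the price and partner of $o$ are unchanged unless the cheapest chains from $o$ and $z$ meet. Suppose instead that a supply vertex $z$ enters. By (2), the same conclusion holds, with the chains taken in the configuration that includes $z$.

If the two chains meet, one of them has reach at least $\|z-o\|/2$. Every window is $(\gamma/2)$-regular. By the Mecke formula and Theorem 1, the expected number of such changes after radius $r$ is at most
$$
C\int_{\|z-o\|>r}e^{-c\sqrt{\|z-o\|}}\,dz\le Ce^{-c\sqrt r}.\qquad∎
$$

The same reasoning bounds differences of the total cost.

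**Lemma 5.** *For added vertices $x\ne z$ of either type,*
$$
\mathbb E|D_xT|^4\le C,\qquad \mathbb E|D_xD_zT|^4\le Ce^{-c\sqrt{\|x-z\|}} .
$$

**Proof.** The event $|V|<|U|+2$ has probability at most $Ce^{-c|\Omega|}$. On it, the differences are at most $2\operatorname{diam}\Omega$, so its contribution satisfies both bounds.

Off this event, (2) shows that each first difference is a price, up to sign. By (3), first and second differences have bounded moments of every order.

Now add to $\omega$ whichever of $x,z$ are supply vertices. By (2) and Lemma 1(c), $D_xD_zT=0$ unless the cheapest chains from $x$ and $z$ meet in this configuration. Theorem 1 and the Cauchy–Schwarz inequality finish the proof. ∎

## 4. RBMP-B

### 4.1 Problem Definition

Windows in $\mathbb R^D$ or in a half-space are $\frac14$-regular. By Theorem 2, prices and partners in these unbounded regions are almost surely well defined, as the eventual values in growing windows.

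Let $g(a)$ be the expected price at the origin in $\mathbb R^D$ when demand has intensity $a$. Let $g(a,\nu,h)$ be the same quantity in the half-space $\{x:x\cdot\nu\le h\}$, where $|\nu|=1$ and $h\ge0$. Theorem 2 and (3) give
$$
|g(a,\nu,h)-g(a)|\le Ce^{-c\sqrt h}.
$$
Define
$$
f(\alpha)=\frac1\alpha\int_0^\alpha g(a)\,da,\qquad
b(\alpha,\nu)=\frac1\alpha\int_0^\alpha\!\!\int_0^\infty\big[g(a,\nu,h)-g(a)\big]\,dh\,da .
$$
The price is at least the distance to the nearest supply vertex, so $f>0$. For $p=2$, the function $b$ does not depend on $\nu$.

### 4.2 Matching Distance Formula

**Theorem 3.** *Let $K$ be a convex body of unit volume, and let $0<\alpha_0<\bar\alpha<1$. As $n\to\infty$, uniformly for $\alpha=m/n\in[\alpha_0,\bar\alpha]$,*
$$
\mathbb E[C^*_K(m,n)]=n^{-1/D}f(\alpha)+n^{-2/D}\int_{\partial K}b(\alpha,\nu)\,dS+o(n^{-2/D}). \tag{8}
$$
*Moreover, $b(\alpha,\nu)>0$ for all $\alpha\in(0,1)$ and all $\nu$.*

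**Proof.** *Step 1: Poisson numbers of vertices.* In this step $K$ may have any volume. Put the origin in its interior and let $\Omega=LK$. Write $g_L(a,x)$ for the expected price at $x$. Differentiating in the demand intensity gives
$$
\mathbb ET=\int_0^\alpha\!\!\int_{LK}g_L(a,x)\,dx\,da+o(1),
$$
where the error comes from infeasible configurations.

Use coordinates $x=(L-s)\xi$, with $\xi\in\partial K$ and $0<s<L$. Then
$$
dx=(L-s)^{D-1}(\xi\cdot\nu)\,ds\,S(d\xi).
$$
By convexity, $x+sK\subset LK$. Theorem 2 and (3) therefore give $|g_L(a,x)-g(a)|\le Ce^{-c\sqrt s}$.

For almost every $\xi$, the normal at $\xi$ is unique. For such $\xi$ and fixed $s$, the sets $LK-x$ converge locally in measure to the half-space with $h=s(\xi\cdot\nu)$. In any fixed window, the two Poisson configurations can then be coupled to agree with probability tending to one. By Theorem 2 and (3),
$$
g_L(a,x)\to g\big(a,\nu,s(\xi\cdot\nu)\big).
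$$
Dominated convergence in $(a,s,\xi)$ yields, uniformly in $\alpha\le\bar\alpha$,
$$
\mathbb ET=\alpha L^D|K|f(\alpha)+\alpha L^{D-1}\int_{\partial K}b(\alpha,\nu)\,dS+o(L^{D-1}). \tag{9}
$$

*Step 2: fixed numbers of vertices.* Let $|K|=1$ and $L=n^{1/D}$. Let $t(m',n')$ be the expected total cost with exactly $m'$ demand and $n'$ supply vertices in $LK$.

Consider counts within $2\sqrt n\log n$ of $(m,n)$. Each such pair has Poisson probability at least $e^{-C\log^2n}$. Apply Theorem 1 and (3) with $r=\log^6n$, using the Mecke formula to cover all supply vertices. The failure probabilities are at most $Cne^{-c\log^3n}$, so they remain negligible after conditioning on the counts. Thus, except with conditional probability $O(n^{-10})$, the price and reach are at most $r$ at a uniform location and at every supply vertex.

A second difference of $t$ is the mean of $D_xD_zT$ for independent uniform $x,z$. Outside the exceptional event, this quantity is at most $2r$ in modulus. As in Lemma 5, it also vanishes unless $\|x-z\|\le2r$. So all second differences of $t$ in this range are $O(r^{D+1}/n)$.

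Let $M,M'$ be independent Poisson variables with means $m,n$. Expand $t(M,M')$ to first order around $(m,n)$. The linear term has mean zero, and counts outside the range above contribute $o(1)$. Hence
$$
\mathbb E\,t(M,M')-t(m,n)=O(r^{D+1})=o(L^{D-1}).
$$
Dividing (9) by $mL$ gives (8).

*Step 3: positivity.* Cut $K$ by a hyperplane with normal $\nu$ into convex bodies $K_1,K_2$ with common face $\Sigma$. The norm is symmetric, so $b(\alpha,-\nu)=b(\alpha,\nu)$. Compare solving the Poisson problem in $LK$ with solving it separately in $LK_1$ and $LK_2$. By (9), the expected saving is
$$
2\alpha\,b(\alpha,\nu)S(\Sigma)L^{D-1}+o(L^{D-1}).
$$

Choose at least $cL^{D-1}$ points $\xi\in L\Sigma$, at distance at least $10$ from each other and from $\partial(LK)$. Consider two independent events at each $\xi$:

- Side 1 has a demand vertex in $B(\xi,1)$ and no supply vertex in $B(\xi,4)$.
- The optimal matching of side 2 has a free vertex in $B(\xi,1)$.

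For fixed $\alpha>0$, the first event has probability bounded below. For the second, choose $H'$ and then $N'$ large. With probability at least $1/2$, side 2 has both of the following properties:

- It has none of the atypical cubes that Lemma 2 would require for a price ball of radius above $H'$ to meet $B(\xi,1)$.
- It has at most $N'$ demand vertices in $B(\xi,H'+1)$.

Both properties are preserved when supply is added. By the Harris–FKG inequality, with probability bounded below they hold while side 2 has more than $N'$ supply vertices in $B(\xi,1)$. If side 2 is feasible, one of these vertices must be free, since a matched supply vertex lies in the price ball of its partner.

Both sides are feasible with probability $1-o(1)$. When both events occur, reassigning the demand vertex across the cut saves at least $1$. These savings add up over the points $\xi$. The expected saving is thus at least $c(\alpha)L^{D-1}$, and $b(\alpha,\nu)>0$. ∎

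### 4.3 Special Case: Abundant Supply

Let $R_{\mathrm B}$ be the radius of the L$^p$ ball of unit volume.

**Proposition 1.** *As $\alpha\to0$, we have $f(\alpha)=R_{\mathrm B}\Gamma(1+1/D)+f_1\alpha+o(\alpha)$, where $\Gamma$ is the gamma function and*
$$
f_1=\frac12\int_0^\infty\!\!\iint\exp\Big(-\big|B(x,\|x\|+t)\cup B(x',\|x'\|+t)\big|\Big)\,dx\,dx'\,dt>0 .
$$

**Proof.** The value $g(0)$ is the mean nearest-neighbor distance, $R_{\mathrm B}\Gamma(1+1/D)$.

Restrict to the window of radius $r=\log^3(1/a)$. This changes $g(a)$ and $g(0)$ by $o(a)$. In the window, the derivative of the expected price at intensity $a'\le a$ is $\int\mathbb ED_u\pi(0)\,du$. The window contains no other demand vertex with probability $1-O(ar^D)$. By the Cauchy–Schwarz inequality, replacing $a'$ by $0$ changes the derivative by $O\big(r^D(ar^D)^{1/2}\big)=o(1)$. By Lemma 5, the derivative at $a'=0$ converges, as $r\to\infty$, to its value in $\mathbb R^D$.

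With no other demand, $D_u\pi(0)$ vanishes unless $0$ and $u$ have the same nearest supply vertex $y$. In that case it is the smaller of their two gaps between first and second neighbor distances. It therefore exceeds $t$ exactly when
$$
B(0,\|y\|+t)\cup B(u,\|u-y\|+t)
$$
contains no other supply vertex. The Mecke formula in $y$ gives $g(a)=g(0)+2f_1a+o(a)$. Averaging over $a\in[0,\alpha]$ completes the proof. ∎

## 5. Fluctuations of the Optimal Cost

The numbers of requests and vehicles that accumulate during a pooling interval are commonly modeled as Poisson variables. In that model, locality also determines the limiting distribution of the cost.

**Theorem 4.** *Fix $\alpha\in(0,1)$ and a convex body $K$ of unit volume. Let $T_n$ be the optimal total distance for independent Poisson processes of demand and supply in $K$, with intensities $\alpha n$ and $n$. Then, as $n\to\infty$,*
$$
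\operatorname{Var}T_n\asymp n^{1-2/D},\qquad
d_W\!\left(\frac{T_n-\mathbb ET_n}{\sqrt{\operatorname{Var}T_n}},\,Z\right)=O(n^{-1/2}),
$$
*where $Z$ is standard normal and $d_W$ is the Wasserstein distance.*

**Proof.** Rescale to $\Omega=n^{1/D}K$, so that $T=n^{1/D}T_n$. The Poincaré inequality for Poisson processes and Lemma 5 give $\operatorname{Var}T\le Cn$. For a demand vertex $x$ and large $n$, we have $\mathbb ED_xT\ge c$, because the price is at least the nearest-neighbor distance. Hence $\operatorname{Var}T\ge c\alpha n$.

Let $F$ be a Poisson functional with mean zero, variance one and $\mathbb E\int(D_xF)^2d\lambda<\infty$. Last, Peccati and Schulte (2016, Theorem 1.1) bound $d_W(F,Z)$ by an absolute constant times $\sqrt{I_1}+\sqrt{I_2}+I_3$, where
$$
\begin{aligned}
I_1&=\int\big(\mathbb E[(D_xF)^2(D_yF)^2]\big)^{1/2}\big(\mathbb E[(D_xD_zF)^2(D_yD_zF)^2]\big)^{1/2}\,d\lambda^3,\\
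I_2&=\int\mathbb E[(D_xD_zF)^2(D_yD_zF)^2]\,d\lambda^3,\\
I_3&=\int\mathbb E|D_xF|^3\,d\lambda .
\end{aligned}
$$
Take $F$ to be the standardized cost. The function $e^{-c\sqrt{\|x\|}}$ is integrable. So Lemma 5 and the Cauchy–Schwarz inequality give $I_1,I_2=O(1/n)$ and $I_3=O(n^{-1/2})$. ∎

## 6. Insights and Applications to Mobility Systems

**Boundary correction.** At a fixed ratio $m/n$, the boundary factor $\delta_{\mathrm B}$ proposed by Shen et al. (2024) is a positive constant. Theorem 3 shows that the true relative effect of the boundary is asymptotic to
$$
\frac{n^{-1/D}}{f(\alpha)}\int_{\partial K}b(\alpha,\nu)\,dS .
$$
It is positive, but it vanishes as the market grows. For Euclidean distance, the shape of the region enters at this order only through its perimeter, or its surface area when $D\ge3$.

**Meeting functions.** In the plane, the expected pickup distance is $n^{-1/2}f(m/n)$ to leading order. By Proposition 1, $f$ has a positive limit and a positive slope at zero, so it is not a power function. A Cobb–Douglas law therefore cannot be exact across ratios. For large $n$, the nearest-vehicle version of that law has a relative error of first order in $m/n$.

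**Matching probabilities.** Suppose $m/n\to\alpha\in(0,1)$. Then the probability $\mathbb P^*(k)$ that a customer receives its $k$-th nearest vehicle converges to a limit that does not depend on $K$. To see this, apply Theorem 2 and (3) with $r=\log^3n$. Conditioning on the two counts multiplies the failure probability by only $O(n)$. The contents of the window are asymptotically Poisson in total variation, and the window misses the boundary with probability tending to one.

**Exact dispatch from local information.** Let each customer solve the matching problem restricted to the vertices within distance $C'n^{-1/D}\log^2n$, and keep only its own assignment. For large $C'$, Theorem 2 and the Mecke formula bound the expected number of wrong assignments in the Poisson model by $O(n^{-3})$. After conditioning on the counts, these separate decisions reproduce the entire optimal matching with probability $1-O(n^{-2})$.

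## 7. Conclusion

Any fixed proportion of excess supply makes the optimal geometric matching local. This gives a precise meaning to the idea that long swaps matter little. It also determines the form of the expected distance through the surface term, and it yields Gaussian fluctuations.

Several questions remain open. The tail in Theorem 1 is probably exponential, but only a stretched exponential is proved here. The constants deteriorate as $\bar\alpha\to1$, and the balanced problem is not covered. The Manhattan metric is excluded because the difference of distances in (6) can be constant on open sets. Theorem 4 is proved only for Poisson numbers of vertices. Finally, $f$ and $b$ are not given in closed form, although Theorem 2 shows that windows of radius $O(\log^2(1/\delta))$ determine them to accuracy $\delta$.

## References

Ajtai, M., Komlós, J., and Tusnády, G. (1984). On optimal matchings. *Combinatorica*, 4:259–264.

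Aldous, D. (2001). The ζ(2) limit in the random assignment problem. *Random Structures & Algorithms*, 18:381–418.

Ambrosio, L., Stra, F., and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields*, 173:433–477.

Armegioiu, V., Goldman, M., Grotto, F., and Trevisan, D. (2026). Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717.

Barthe, F. and Bordenave, C. (2013). Combinatorial optimization over two random point sets. *Séminaire de Probabilités XLV*, 483–535.

Burton, R. M. and Keane, M. (1989). Density and uniqueness in percolation. *Communications in Mathematical Physics*, 121:501–505.

D'Achille, M., Mattesini, F., and Trevisan, D. (2026). Concentration for random Euclidean combinatorial optimization. arXiv:2602.21851.

Feng, S. (2026). Fluctuations of the quadratic matching cost on the flat torus: dimensions five and higher. arXiv:2610.14304.

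Goldman, M. and Trevisan, D. (2021). Convergence of asymptotic costs for random Euclidean matching problems. *Probability and Mathematical Physics*, 2. arXiv:2009.04128.

Hoffman, C., Holroyd, A. E., and Peres, Y. (2009). Tail bounds for the stable marriage of Poisson and Lebesgue. *Canadian Journal of Mathematics*, 61:1279–1299.

Holroyd, A. E., Janson, S., and Wästlund, J. (2022). Minimal matchings of point processes. *Probability Theory and Related Fields*, 184:571–611.

Huesmann, M. and Wachtel, A. (2026). Asymptotic transportation cost of the optimal matching subject to different boundary conditions. arXiv:2611.17066.

Kanoria, Y. (2021). Dynamic spatial matching. arXiv:2105.07329.

Kesten, H. and Lee, S. (1996). The central limit theorem for weighted minimal spanning trees on random points. *Annals of Applied Probability*, 6:495–527.

Last, G., Peccati, G., and Schulte, M. (2016). Normal approximation on Poisson spaces: Mehler's formula, second order Poincaré inequalities and stabilization. *Probability Theory and Related Fields*, 165:667–723.

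Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Leonard, H. B. (1983). Elicitation of honest preferences for the assignment of individuals to positions. *Journal of Political Economy*, 91:461–479.

Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 4:359–412.

Mordant, G. (2026). A central limit theorem for the random assignment problem. arXiv:2608.05123.

Penrose, M. D. and Yukich, J. E. (2001). Central limit theorems for some graphs in computational geometry. *Annals of Applied Probability*, 11:1005–1041.

Shen, S., Zhai, Y., and Ouyang, Y. (2024). Expected optimal distances of random bipartite matching in $D$-dimensional spaces: approximate formulas and applications to mobility services. arXiv:2406.12174.

Talagrand, M. (1992). Matching random samples in many dimensions. *Annals of Applied Probability*, 2:846–856.

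Wästlund, J. (2012). Replica symmetry of the minimum matching. *Annals of Mathematics*, 175:1061–1091.

Zhai, Y., Shen, S., and Ouyang, Y. (2024). Average distance of random bipartite matching in discrete networks. arXiv:2409.18292.
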